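# THE EXACT DIMENSION REQUIRED BY STRUCTURALLY RANDOM MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Do, Gan, Chen, Nguyen and Tran showed that a Structurally Random Matrix (SRM) with $\mathcal O(\epsilon^{-2}\log^3N)$ rows preserves the pairwise distances of $N\ge d$ points in $\mathbb R^d$ with probability $1-1/N$. This paper finds the best possible form of that theorem, including its leading constant. Consider all transforms with squared entries at most $c/d$, where $c$ is a fixed integer, and let $\epsilon\to0$ with $\epsilon\ge N^{-1/10}$. The worst-case dimension is $(9\gamma+o(1))\,c\,\epsilon^{-2}\ln^2N$, where $\gamma\approx0.7259$ solves a one-variable maximization. For a single unit vector with failure probability $\delta$, we also allow any $\epsilon\le1$ and any bound on the $\ell_\infty$ norm of the input. One formula then gives the worst-case dimension within a factor $1+o(1)$, whenever its value is of larger order than $\epsilon^{-2}\log(1/\delta)$. Fourier and cosine transforms of suitable composite lengths attain the formula. For unrestricted inputs and small $\epsilon$ and $\delta$, Fourier transforms of prime length do strictly better.

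***Index Terms***— Johnson-Lindenstrauss, structurally random matrices, lower bounds, large deviations, dimensionality reduction.

## 1. INTRODUCTION

A Structurally Random Matrix with the local randomizer [1] is a product

$$\mathbf\Phi=\sqrt{d/M}\;\mathbf{DFR},$$

where

- $\mathbf R$ is diagonal, with independent uniform signs $r_1,\dots,r_d$;
- $\mathbf F$ is a real or complex $d\times d$ unitary matrix which is *$c$-flat*, meaning $|F_{ij}|^2\le c/d$. The Walsh-Hadamard (WHT) and Fourier (DFT) transforms have $c=1$, and the cosine transform (DCT) has $c=2$;
- $\mathbf D$ keeps each coordinate independently with probability $q=M/d\le1$.

Do *et al.* [1] proved that $\mathbf\Phi$ is a Johnson-Lindenstrauss (JL) embedding [2] of any $N\ge d$ points, with probability $1-1/N$, once $M$ is of order $c^2\epsilon^{-2}\log^3N$. They attribute the extra logarithms to a worst-case analysis which, unlike that of several competing transforms, places no restriction such as an $\ell_\infty$ bound on the input. This raises two questions. What is the true worst case, and how much does an $\ell_\infty$ restriction help?

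Both are answered by one formula. Throughout, $0<\epsilon,\nu\le1$, $0<\delta\le1/2$ and $p=\ln(1/\delta)$. Let $M^*$ be the supremum of those $M$ for which some $d$, some $c$-flat $\mathbf F$ and some real unit vector $\mathbf x$ with $\|\mathbf x\|_\infty\le\nu$ satisfy

$$P\big(\big|\|\mathbf{\Phi x}\|^2-1\big|>\epsilon\big)>\delta .$$

Define

$$h(b)=\tfrac{1+b}2\ln(1+b)+\tfrac{1-b}2\ln(1-b),\qquad B(t)=(1+t)\ln(1+t)-t,$$

$$\Gamma_s(p,\epsilon)=\sup_{0<b\le1}\frac{s\,(p-s\,h(b))}{B(\epsilon/b^2)},\qquad \Gamma=\sup_{s\ge\nu^{-2}}\Gamma_s(p,\epsilon).\tag{1}$$

We prove that, for integer $c$,

$$M^*=(1+o(1))\,c\,\Gamma\qquad\text{whenever }\epsilon^2\Gamma/p\to\infty.\tag{2}$$

The condition says that $\Gamma$ is of larger order than the optimal JL dimension $\epsilon^{-2}p$. For $\nu=1$ and $\epsilon\to0$, we have $\Gamma\sim\gamma\epsilon^{-2}p^2$ with

$$\gamma=\max_{0<b\le1}\frac{b^4}{2h(b)}\approx0.7259.$$

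We also obtain the exact constant for $N$ points as $\epsilon\to0$, and show that the constant of an individual transform can depend on the arithmetic of its length.

## 2. BACKGROUND

For unrestricted random projections and small $\epsilon,\delta$, the threshold dimension is $(4+o(1))\epsilon^{-2}p$, as Burr *et al.* showed [3]. For randomized fast transforms, which go back to Ailon and Chazelle [4], we know only of estimates up to constant or logarithmic factors. Cohen *et al.* [5] proved that $\mathcal O(\epsilon^{-2}p\log(1/\epsilon\delta))$ rows of a randomized WHT suffice.

The usual hard input is a vector that is constant on a subcube, together with the event that all its signs agree. Fandina *et al.* [6] use it against the transform of [4], and Tropp [7] uses subcubes for subspace embeddings. We therefore claim no novelty for the order $\epsilon^{-2}p^2$ on unrestricted inputs. Our examples modify this construction by only biasing the signs. This is needed for the leading constant, and for small $\nu$ it is needed even for the order.

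Krahmer and Ward [8] derive JL embeddings from restricted isometries. With the recent bound of Burstein *et al.* [9], this gives $\mathcal O(\log N\log\log N\log d)$ rows for $c=1$ and fixed $\epsilon$. That bound can be smaller than $\log^2N$, but its failure probability is polynomial in $1/d$, whereas [1] and this paper require $1/N$.

Restrictions on the input were studied by Liberty *et al.* [10]. The trade-off between $\|\mathbf x\|_\infty$ and dimension is known up to constants for feature hashing [11] and for sparse JL matrices [12]. We are not aware of a corresponding result for SRMs.

Our upper bound is a mean-field estimate in the spirit of Chatterjee and Dembo [13]. The idea of proving such estimates on the discrete cube by coupling with independent uniform variables is due to Augeri [14]. We prove the version we need.

## 3. THEORETICAL ANALYSIS

Write $\mathbf A=\sqrt d\,\mathbf F$, let $\langle\cdot\rangle$ denote the average over the $d$ rows, and let $\circ$ denote the entrywise product. With $\mathbf Y=\mathbf A(\mathbf x\circ\mathbf r)$ and sampling indicators $\rho_i$,

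$$\|\mathbf{\Phi x}\|^2-1=\frac1M\sum_i(\rho_i-q)|Y_i|^2 .$$

Put $g(y)=e^y-1-y$. We use the following elementary facts.

- $g(y)/y^2$ increases on $y>0$.
- $B(t)/t^2$ decreases, $\frac{t^2}{2+2t/3}\le B(t)\le\frac{t^2}2$, and $\frac t2\ln(1+t)\le B(t)\le t\ln(1+t)$.
- $\varphi(m)=h(\sqrt m)/m=\sum_{l\ge1}\frac{m^{l-1}}{2l(2l-1)}$ is convex on $[0,1]$ and increases from $1/2$ to $\ln2$.

For $\theta\ge1$ these give

$$\Gamma_s(\theta p,\epsilon)\le\theta^3\Gamma_s(p,\epsilon),\quad \Gamma_s(p,\epsilon/\theta)\le\theta^2\Gamma_s(p,\epsilon),\quad \Gamma_s(p,\epsilon)\le\theta\,\Gamma_{\theta s}(p,\epsilon).\tag{3}$$

For the first and third inequalities, replace $b$ by $b/\sqrt\theta$. Also, a positive numerator in (1) forces $sb^2\le2p$, so

$$\Gamma_s(p,\epsilon)\le\frac{8p^2}{\epsilon\ln(1+\epsilon\max\{1,s/p\})}.\tag{4}$$

**Theorem 3.1.** *For every $\alpha\in(0,1)$ there is $C_\alpha$ with the following property. Let $\mathbf F$ be $c$-flat, for any real $c\ge1$, and let $\mathbf x$ be a real unit vector with $\|\mathbf x\|_\infty\le\nu$. If*

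$$M\ge c\,\big[(1+\alpha)\Gamma+C_\alpha\epsilon^{-2}p\big],$$

*then $P(|\|\mathbf{\Phi x}\|^2-1|>\epsilon)\le\delta$.*

*Proof.* We first show that any set of sign vectors contains one that splits into a bias of controlled entropy and a harmless remainder. We then identify the worst bias. Fix $a\in(0,1/2)$, and write $H(\boldsymbol\beta)=\sum_jh(\beta_j)$ for $\boldsymbol\beta\in[-1,1]^d$.

**Proposition 3.1.** *Let $\mathcal E\subset\{\pm1\}^d$ have probability $e^{-L}>0$. There are $\mathbf r\in\mathcal E$ and $\boldsymbol\beta\in[-1,1]^d$ such that $H(\boldsymbol\beta)\le(1+a)L$ and the vector $\mathbf v=\mathbf A(\mathbf x\circ(\mathbf r-\boldsymbol\beta))$ satisfies*

$$\Big\langle g\Big(\frac{|v|^2}{16c}\Big)\Big\rangle\le\frac2{ac}.\tag{5}$$

*Proof.* Let $\mathbf r$ be uniform on $\mathcal E$, and put $\beta_j=E[r_j\mid r_1,\dots,r_{j-1}]$. The chain rule for relative entropy gives $E\,H(\boldsymbol\beta)=L$.

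Generate $\mathbf r$ from independent uniform variables $U_j\in[-1,1]$ by setting, in order, $r_j=1$ if $U_j\ge-\beta_j$ and $r_j=-1$ otherwise. The values of $\mathbf U$ that produce a given $\mathbf r$ form a box with centre $(\mathbf r-\boldsymbol\beta)/2$. Hence

$$\mathbf r-\boldsymbol\beta=E[2\mathbf U\mid\mathbf r].$$

The left side of (5) is convex in $\mathbf r-\boldsymbol\beta$. By Jensen's inequality, its expectation can only increase when $\mathbf v$ is replaced by $\mathbf w=\mathbf A(\mathbf x\circ2\mathbf U)$.

Let $\sigma_i^2=\sum_j|A_{ij}|^2x_j^2$, so that $\sigma_i^2\le c$ and $\langle\sigma^2\rangle=1$. Comparison with Gaussian moments gives $E|w_i|^{2k}\le8^kk!\,\sigma_i^{2k}$. In the complex case, apply Minkowski's inequality to the squared real and imaginary parts. Therefore

$$E\,g\Big(\frac{|w_i|^2}{16c}\Big)\le\sum_{k\ge2}\Big(\frac{\sigma_i^2}{2c}\Big)^k\le\frac{\sigma_i^2}{2c}.$$

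By Markov's inequality, (5) fails with probability at most $a/4$, and the entropy bound fails with probability at most $1/(1+a)$. These add up to less than one. □

For a bias $\boldsymbol\beta$, put $\mathbf Z=\mathbf A(\mathbf x\circ\boldsymbol\beta)$ and

$$\Lambda_{\boldsymbol\beta}(t)=\sup_{\lambda\ge0}\big[\lambda t-\langle g(\lambda|Z|^2)\rangle\big].$$

**Proposition 3.2.** *There are $p_a,C_a$ such that the following holds. Let $p\ge p_a$, $M\ge C_ac\epsilon^{-2}p$ and $\epsilon_0=(1-a)^3\epsilon$. If*

$$H(\boldsymbol\beta)+M\Lambda_{\boldsymbol\beta}(\epsilon_0)\ge(1+a)^2p\quad\text{for all }\boldsymbol\beta\in[-1,1]^d,\tag{6}$$

*then $P(|\|\mathbf{\Phi x}\|^2-1|>\epsilon)\le e^{-p}$.*

*Proof.* Let $f(\mathbf r)$ be the failure probability given the signs, and let $p'=(1+a)p$. We claim that for every $u\ge1$,

$$P\big(f(\mathbf r)>2e^{-u}\big)\le e^{u-p'}.\tag{7}$$

Suppose not. Then $u<p'$, and Proposition 3.1 applies to this event with $L<p'-u$. It gives $\mathbf r$ in the event and $\boldsymbol\beta$ with $H(\boldsymbol\beta)<(1+a)^2p-u$. By (6), $M\Lambda_{\boldsymbol\beta}(\epsilon_0)>u$.

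For this $\mathbf r$ we have $\mathbf Y=\mathbf Z+\mathbf v$. Use $\ln Ee^{t(\rho_i-q)}\le q\,g(|t|)$ and the convexity of $w\mapsto g(\lambda|w|^2)$ to obtain

$$\ln E_{\mathbf D}\exp\Big(\pm\lambda\sum_i(\rho_i-q)|Y_i|^2\Big)\le M\big(\psi_1(\lambda)+\psi_2(\lambda)\big),$$

$$\psi_1(\lambda)=\Big\langle g\Big(\frac{\lambda|Z|^2}{(1-a)^2}\Big)\Big\rangle,\qquad \psi_2(\lambda)=\Big\langle g\Big(\frac{\lambda|v|^2}{a^2}\Big)\Big\rangle .$$

Since $M\Lambda_{\boldsymbol\beta}(\epsilon_0)>u$, some $\lambda_1>0$ satisfies

$$\frac{u/M+\psi_1(\lambda_1)}{\lambda_1}\le\frac{\epsilon_0}{(1-a)^2}=(1-a)\epsilon .$$

By (5), $\psi_2(\lambda)\le512c\lambda^2/a^5$ for $\lambda\le a^2/(16c)$. So $\lambda_2=a^6\epsilon/(1024c)$ satisfies $(u/M+\psi_2(\lambda_2))/\lambda_2\le a\epsilon$ when $C_a$ is large.

Both ratios $\psi_i(\lambda)/\lambda$ are nondecreasing. Thus $\lambda=\min\{\lambda_1,\lambda_2\}$ satisfies $u/M+\psi_1(\lambda)+\psi_2(\lambda)\le\lambda\epsilon$. Chernoff's bound now gives $f(\mathbf r)\le2e^{-u}$. This contradiction proves (7).

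Finally,

$$Ef\le2e^{-p'}+\sum_{u=1}^{\lceil p'\rceil}2e^{1-u}P(f>2e^{-u})\le(2+2e\lceil p'\rceil)\,e^{-p'},$$

which is at most $e^{-p}$ for large $p$. □

The next proposition shows that the worst case is a constant bias $b$ on $s$ coordinates.

**Proposition 3.3.** *For every $\boldsymbol\beta\ne\mathbf0$ there are real numbers $s\ge\nu^{-2}$ and $b\in(0,1]$ such that*

$$s\,h(b)\le H(\boldsymbol\beta),\qquad \|\mathbf Z\|_\infty^2\le csb^2,\qquad\langle|Z|^4\rangle\le csb^4 .$$

*Proof.* Let $T=\sum\beta_j^2$ and $V=\sum\beta_j^4$. The Cauchy-Schwarz inequality gives $\|\mathbf Z\|_\infty^2\le cT$.

With the uniform probability measure on the rows, $\mathbf A$ has norm at most $\sqrt c$ from $\ell_1$ to $L_\infty$, and norm $1$ from $\ell_2$ to $L_2$. The Riesz-Thorin theorem and Hölder's inequality yield

$$\langle|Z|^4\rangle\le c\,\|\mathbf x\circ\boldsymbol\beta\|_{4/3}^4\le cV.\tag{8}$$

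We also have $\langle|Z|^4\rangle\le cT\|\mathbf x\circ\boldsymbol\beta\|^2\le cT^2\nu^2$.

Take $b^2=\min\{V/T,\;T\nu^2\}$ and $s=T/b^2$. Then $b\le1$, $s\ge\nu^{-2}$, and both bounds on $\mathbf Z$ hold. Jensen's inequality with weights $\beta_j^2/T$ gives

$$H(\boldsymbol\beta)=\sum_j\beta_j^2\varphi(\beta_j^2)\ge T\varphi(V/T)\ge T\varphi(b^2)=s\,h(b).\qquad\square$$

If $\|\mathbf Z\|_\infty^2\le T_0$ and $\langle|Z|^4\rangle\le V_0$, then $\langle g(\lambda|Z|^2)\rangle\le V_0\,g(\lambda T_0)/T_0^2$. Optimizing over $\lambda$, as in Bennett's inequality, gives

$$\Lambda_{\boldsymbol\beta}(t)\ge\frac{V_0}{T_0^2}B\Big(\frac{tT_0}{V_0}\Big)\ge\frac{t^2}{2V_0+2tT_0/3}.\tag{9}$$

The left side of (6) is infinite for $\boldsymbol\beta=\mathbf0$. Otherwise, by Proposition 3.3 and (9), it is at least

$$s\,h(b)+\frac M{cs}B(\epsilon_0/b^2).$$

By (1) and (3), condition (6) therefore holds once $M\ge c(1+a)^6(1-a)^{-6}\Gamma$. Choosing $a$ small in terms of $\alpha$ proves the theorem for $p\ge p_a$. For smaller $p$, apply the case $p=p_a$, and use (4) to absorb its whole requirement into $C_\alpha$. □

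We turn to the matching examples. Say that a $c$-flat $\mathbf F$ has an *$s$-comb* if there are a set $J$ of $s$ columns and a set $I$ of at least $d/(cs)-1$ rows such that each row in $I$ is constant on $J$, with modulus $\sqrt{c/d}$. Unitarity forces $|I|\le d/(cs)$. The following matrices have $s$-combs.

- The DFT, when $s$ divides $d$. Take for $J$ the multiples of $d/s$, and for $I$ the multiples of $s$.
- The WHT, when $s\le d$ is a power of two. Take a subspace and its annihilator.
- The DCT, with $c=2$, when $d=st$ and $t$ is odd. Its entries for $i\ge1$ are $\sqrt{2/d}\cos(\pi i(2j+1)/2d)$. Take $J=\{j:t\mid2j+1\}$, and for $I$ the nonzero multiples of $2s$.
- The normalized Kronecker product of a WHT with a Hadamard matrix of order $s$ whose first row is constant.

Hadamard matrices exist in all orders $2^k12^l$, and the ratio of consecutive such orders tends to one. Moreover, for integer $c$, a block-diagonal matrix with $c$ copies of a $1$-flat matrix is $c$-flat. On inputs supported in one block, it acts as that block does with $M/c$ in place of $M$. So every example for $c=1$ extends to all integers $c$.

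**Theorem 3.2.** *For every $\alpha\in(0,1)$ there is $C_\alpha$ with the following property. Suppose that $\mathbf F$ has an $s$-comb, that $d\ge C_\alpha Ms$, and that*

$$C_\alpha c\,\epsilon^{-2}p\le M\le(1-\alpha)\,c\,\Gamma_s(p,\epsilon).$$

*Then $\mathbf x=s^{-1/2}\mathbf 1_J$ satisfies $P(\|\mathbf{\Phi x}\|^2>1+\epsilon)>\delta$.*

*Proof.* We use an inequality of Zubkov and Serov [15]. Let $X$ be binomial with $n$ trials and mean $\mu$, and let $k$ be an integer with $\mu\le k<n$. Then

$$P(X\ge k)\ge P\big(\mathcal N(0,1)\ge\sqrt{2y}\big),\qquad y=k\ln\frac k\mu+(n-k)\ln\frac{n-k}{n-\mu}.\tag{10}$$

The Gaussian tail is $e^{-y-\mathcal O(\ln(2+y))}$. From $\ln z\le z-1$ and $B(t)\ge t^2/(2+2t)$ we get

$$y\le\Big(1+\frac{2k}{n-\mu}\Big)\,\mu\,B(k/\mu-1).\tag{11}$$

Below, limits are taken as $C_\alpha\to\infty$ with $\alpha$ fixed, uniformly in all other parameters. The hypothesis, (4), and $\ln(1+\epsilon z)\ge\epsilon\ln(1+z)$ give $\ln(1+\max\{1,s/p\})\le8p/C_\alpha$. Hence $p\to\infty$ and $\ln s=o(p)$.

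Let $a=\alpha/6$ and $\mu_0=M/(cs)$. By (3), $M<c\,\Gamma_s((1-a)p,(1+a)\epsilon)$. So there is $b\in(0,1]$ with

$$s\,h(b)+\mu_0B(\tau)\le(1-a)p,\qquad\tau=(1+a)\epsilon/b^2.\tag{12}$$

In particular $sb^2\le2p$, and $\mu_0\tau\ge\epsilon M/(2cp)\to\infty$. Consider three events.

*(i) The average $\bar r$ of the signs on $J$ is at least $b$.* An attainable average $b'$ has probability at least $e^{-sh(b')}/(s+1)$. Rounding $b$ up to such a value increases $s\,h(b)$ by at most $1+\ln s$. So this event has probability at least $e^{-sh(b)-o(p)}$.

*(ii) At least $k=\lceil\mu_0(1+(1+a/2)\epsilon/b^2)\rceil$ rows of $I$ are kept.* The mean number kept, $\mu$, lies in $[\mu_0-1,\mu_0]$ and equals $(1-o(1))\mu_0$. Since $\mu_0\tau\to\infty$, we have $k\le\mu(1+\tau)$. By (12), $k=\mathcal O(\mu_0+p)=\mathcal O(M/c)=o(|I|)$. By (10) and (11), the event has probability at least $e^{-\mu_0B(\tau)-o(p)}$.

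*(iii) The rows outside $I$ contribute at least $1-\bar r^2-a\epsilon/4$ to $\|\mathbf{\Phi x}\|^2$.* Each row in $I$ has $|Y_i|^2=cs\bar r^2$. So, given the signs, the contribution of the other rows has mean at least $1-\bar r^2$. Its variance is at most $cs/M$, because $|Y_i|^2\le cs$. By Cantelli's inequality, the event has conditional probability at least $1/(s+1)$. It is conditionally independent of (ii).

By (12), all three events occur with probability at least $e^{-(1-a)p-o(p)}>\delta$. When they do,

$$\|\mathbf{\Phi x}\|^2\ge\frac k{\mu_0}\bar r^2+1-\bar r^2-\frac{a\epsilon}4\ge1+\epsilon+\frac{a\epsilon}4 .\qquad\square$$

The two theorems prove (2). Indeed, $\Gamma_s\le sp/B(\epsilon)$, so a nearly optimal $s$ tends to infinity when $\epsilon^2\Gamma/p\to\infty$. By (3), rounding it up to an integer, or to a Hadamard order, costs a factor $1-o(1)$. Thus (2) is attained by real matrices for every integer $c$. It is also attained by DFTs ($c=1$) and DCTs ($c=2$) of suitable lengths.

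Next we show that, in the setting of [1], the union bound over pairs loses nothing in the leading constant.

**Theorem 3.3.** *Fix an integer $c\ge1$ and $\alpha\in(0,1)$. Let $\epsilon$ be sufficiently small and $N\ge\epsilon^{-10}$, and put $M_0=9\gamma c\,\epsilon^{-2}\ln^2N$.*

*(a) If $M\ge(1+\alpha)M_0$, then for every $c$-flat $\mathbf F$ and any $N$ points, all squared distances are preserved within a factor $1\pm\epsilon$ with probability at least $1-1/N$.*

*(b) If $M=(1-\alpha)M_0$, this conclusion is false for some real $c$-flat $\mathbf F$ of order $d\le N$ and some $N$ points.*

*Proof.* We have $s(p-sh(b))\le p^2/(4h(b))$, with equality at $s=p/(2h(b))$. The bounds on $B$ then give, for $\nu=1$ and $p\ge2$,

$$\gamma\le\epsilon^2\Gamma/p^2\le\gamma+\epsilon/3.\tag{13}$$

Part (a) follows from Theorem 3.1 with $\delta=N^{-3}$.

For (b), the block-diagonal construction reduces the task to a $1$-flat example of order at most $N/c$, with $M=(1-\alpha)9\gamma\epsilon^{-2}\ln^2N$. Fix $a>0$ small in terms of $\alpha$, and let $b_*$ attain $\gamma$. Choose a Hadamard order $m$ with

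$$m\,h(b_*)=(3/4-a+o(1))\ln N,$$

and choose $b=b_*+o(1)$ such that $(1+b)m/2$ is an integer.

Let $\mathbf A$ be the Kronecker product of an $m\times m$ Hadamard matrix, whose first row is all ones, with the character table $(\chi_t(i))$ of $\mathbb F_2^k$. Here $2^k$ is the largest power of two not exceeding $N/(cm)$. Call the $2^k$ rows that come from the all-ones row *special*.

*The points.* There is a set $\mathcal C\subset\{\pm1\}^m$ such that every sign vector has inner product exactly $bm$ with some member of $\mathcal C$. A random choice of $\lceil m(m+1)e^{mh(b)}\rceil\le N^{3/4}/2$ vectors works with positive probability. Take subspaces $W,W'\subset\mathbb F_2^k$ with $W\cap W'=\{0\}$, each of size between $N^{1/4}/2$ and $N^{1/4}$. The points are

$$\frac{\mathbf w\otimes\mathbf e_t}{\sqrt{2m}}\quad(t\in W\setminus\{0\}),\qquad-\frac{\mathbf w\otimes\mathbf e_{t'}}{\sqrt{2m}}\quad(t'\in W'\setminus\{0\}),\qquad\mathbf w\in\mathcal C .$$

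There are at most $N$ of them, and we add arbitrary points to reach $N$.

By the choice of $\mathcal C$, for every $\mathbf R$ and every pair $(t,t')$ there is a unit difference $\mathbf x$ of two points whose values on the special rows satisfy

$$Y_i^2=\frac{b^2m}2\big(\chi_t(i)+\chi_{t'}(i)\big)^2=b^2m\big(1+\chi_{t+t'}(i)\big).$$

Let $X$ be the number of special rows kept, with mean $\mu=M/m$. Let $S_{t+t'}$ be the sum of $\chi_{t+t'}$ over those rows. Their contribution to $\|\mathbf{\Phi x}\|^2$ is $b^2(X+S_{t+t'})/\mu$.

*The probability.* Put $z=(1+a)\epsilon\mu/(2b^2)$. Then $z\to\infty$, $z/\mu\to0$, and for small $a$,

$$\frac{z^2}{2\mu}=(1+o(1))\frac{9(1+a)^2(1-\alpha)}{16\,(3/4-a)}\ln N\le(3/4-a)\ln N .$$

By (10) and (11), $P(\mu+z\le X\le2\mu)\ge N^{-3/4+a-o(1)}$. Here $P(X>2\mu)\le e^{-\mu/3}$ is negligible, since $\mu/\ln N\to\infty$.

Condition on such a value of $X$. Replacing the kept special rows by $X$ independent uniform points changes probabilities by at most $X^2/2^k\le N^{-1/2}$. After this replacement, the sums $S_{t+t'}$ are pairwise independent, because the vectors $t+t'$ are distinct and nonzero. There are at least $N^{1/2}/5$ of these sums, and by (10) each is at least $z$ with probability at least $N^{-3/4+a-o(1)}$. By the second moment method, some sum is at least $z$ with probability at least $N^{-1/4+a-o(1)}$.

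For the corresponding $\mathbf x$, the special rows contribute at least $b^2+(1+a)\epsilon$. The other rows are sampled independently of this choice. Their contribution has mean $1-b^2$ and variance at most $2m/M=o(\epsilon^2)$, so it exceeds $1-b^2-a\epsilon$ with probability at least $1/2$. The embedding therefore fails with probability at least $N^{-1+2a-o(1)}>1/N$. □

The last result shows that a transform without combs can do better.

**Theorem 3.4.** *Let $\kappa=4/(3\sqrt3)\approx0.77$ and fix $\alpha>0$. Let $\epsilon$ and $\delta$ be sufficiently small, and let $\mathbf F$ be a DFT of prime length. If $M\ge(1+\alpha)\kappa\gamma\,\epsilon^{-2}p^2$, then every real unit vector satisfies $P(|\|\mathbf{\Phi x}\|^2-1|>\epsilon)\le\delta$.*

*Proof.* We verify (6) for small $a$. We may assume $H=H(\boldsymbol\beta)\le3p$, so that $\sum\beta_j^2\le6p$.

Fix $\eta>0$. Let $\mathbf z$ be the restriction of $\mathbf x\circ\boldsymbol\beta$ to the coordinates with $|\beta_j|\ge\eta$ and $|x_j|\le1/(\eta\sqrt p)$. The other coordinates have $\sum\beta_j^4\le7\eta^2p$. By (8), they contribute at most $(7\eta^2p)^{1/4}$ to the $L_4$ norm of $\mathbf Z$. The support of $\mathbf z$ has size at most $S=6p/\eta^2$, which is $o(d)$ because $d\ge M$. Moreover,

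$$\langle|\mathbf{Az}|^4\rangle\le\sum_{j_1+j_2\equiv j_3+j_4}|z_{j_1}z_{j_2}z_{j_3}z_{j_4}| .$$

Lev [16] proved that, modulo a prime, the number of solutions of $j_1+j_2\equiv j_3+j_4$ in four sets of prescribed sizes is largest for suitably placed intervals. For sizes at most $S=o(d)$, that number is at most $(1_{I_1}*1_{I_2}*1_{I_3}*1_{I_4})(0)+\mathcal O(S^2)$, where the $I_l$ are centred real intervals of the same lengths.

Let $f$ be the symmetric decreasing function on $\mathbb R$ whose level sets have lengths equal to the sizes of the level sets of $|\mathbf z|$. Integrating the preceding bound over four levels gives

$$\langle|\mathbf{Az}|^4\rangle\le\|\hat f\|_4^4+\mathcal O(S^2\|\mathbf z\|_\infty^4)=\|\hat f\|_4^4+\mathcal O(\eta^{-8}).$$

Beckner's sharp Hausdorff-Young inequality [17] states that $\|\hat f\|_4^4\le\kappa\|f\|_{4/3}^4$. Also $\|f\|_{4/3}^4=\|\mathbf z\|_{4/3}^4\le\sum\beta_j^4\le2\gamma H$. Letting $p\to\infty$ and then $\eta\to0$, we obtain, uniformly in $\mathbf x$ and $\boldsymbol\beta$,

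$$\langle|Z|^4\rangle\le2\kappa\gamma H+o(p).$$

Since $\|\mathbf Z\|_\infty^2\le6p$ and $\epsilon\to0$, inequality (9) gives

$$H+M\Lambda_{\boldsymbol\beta}(\epsilon_0)\ge H+\frac{(1+\alpha)(1-a)^6p^2}{4H+o(p)}\ge\sqrt{1+\alpha}\,(1-a)^3p-o(p).$$

For small $a$ this exceeds $(1+a)^2p$, and Proposition 3.2 applies. □

## 4. EXPLICIT RESULTS

Let $\sigma=\max\{1,1/(\nu^2p)\}$. Formula (1) takes a simple form in three ranges.

| Range | $\Gamma$, within a factor $1+o(1)$ | Nearly optimal choice |
|---|---|---|
| $\nu^{-2}\le0.7p$, $\epsilon\to0$ | $\gamma\,p^2/\epsilon^2$ | $b=b_*$, $s=p/(2h(b_*))$ |
| $\sigma\to\infty$, $\epsilon\sigma\to0$ | $\frac{32}{27}\,\nu^2p^3/\epsilon^2$ | $s=\nu^{-2}$, $sb^2=4p/3$ |
| $\epsilon\sigma\to\infty$ | $p^2/(2\epsilon\ln(\epsilon\sigma))$ | $s=\nu^{-2}$, $sb^2=p$ |

The lower estimates follow by substitution, and the first upper estimate is (13). For the other two, put $T=sb^2$, so that $s\,h(b)\ge T/2$. The quotient in (1), when positive, is at most

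$$(p-T/2)\Big(\frac{2\nu^2T^2}{\epsilon^2}+\frac{2T}{3\epsilon}\Big).$$

In the third range it is also at most $(1+o(1))(p-T/2)\,T/(\epsilon\ln(\epsilon\sigma))$. Maximizing over $T$ gives the table.

Numerically $b_*\approx0.9906$, so about $99.5\%$ of the signs agree in the extremal event. Full agreement gives only $1/(2\ln2)\approx0.7213$. The constant in Theorem 3.3 is $9\gamma\approx6.53$.

**The order of $M^*$.** For integer $c$, all $\epsilon,\nu\in(0,1]$ and all $\delta$ below an absolute constant,

$$M^*=\Theta\Big(\frac{c\,p}{\epsilon^2}+\frac{c\,p^2}{\epsilon\ln(1+\epsilon\sigma)}\Big).\tag{14}$$

By (4) and the choice $s=\sigma p$, $b^2=1/\sigma$, the second term has the order of $c\,\Gamma$. In view of Theorems 3.1 and 3.2, it remains to show $M^*=\Omega(\epsilon^{-2}p)$ for $c=1$.

Take a long WHT, any admissible $\mathbf x$, and $M=p/(50\epsilon^2)$. Raise the sampling rate by a factor $1+3\epsilon$, which costs relative entropy at most $18\epsilon^2M$. Under the new law, $\|\mathbf{\Phi x}\|^2$ has mean $1+3\epsilon$ and variance at most $12/M$. For large $p$ it therefore exceeds $1+\epsilon$ with probability at least $1/2$. Under the original law, this event has probability at least $\frac14e^{-36\epsilon^2M}>\delta$.

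By (14), the worst-case dimension has the optimal JL order exactly when $\ln(1+\epsilon\sigma)=\Omega(\epsilon p)$. At fixed $\epsilon$, this requires $\nu$ to be at most a positive power of $\delta$. Feature hashing is already optimal when $\nu$ is of order $1/\log(1/\delta)$ [11], so SRMs need exponentially flatter inputs.

**Lengths that are powers of two.** For large $p$, some power of two $s$ has $s\,h(b_*)/p\in[1/3,2/3]$, and then $\Gamma_s\ge\frac89\gamma\epsilon^{-2}p^2$. By Theorem 3.2, sufficiently long WHTs and DFTs of power-of-two length still fail at $(8/9-o(1))\gamma\epsilon^{-2}p^2$ rows. Since $\kappa<8/9$, prime lengths are strictly better for small $\epsilon$ and $\delta$.

## 5. CONCLUSIONS

For small $\epsilon$ and large $N$, the dimension $\mathcal O(c^2\epsilon^{-2}\log^3N)$ of [1] can be lowered to $(9\gamma+o(1))\,c\,\epsilon^{-2}\ln^2N$. For integer $c$ and $\epsilon\ge N^{-1/10}$, no smaller constant holds for all $c$-flat transforms. For a single vector, (2) and (14) describe how the worst case depends on an $\ell_\infty$ restriction.

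Several constants remain undetermined. For the WHT alone, with unrestricted inputs and small $\epsilon$, we place the constant only between $8\gamma/9$ and $\gamma$. For prime-length DFTs we give only an upper bound. We also leave open the leading constant when $\Gamma=\mathcal O(\epsilon^{-2}p)$, and for point sets at constant failure probability.
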